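# Linear recurrent networks: the price of learning a long memory from noisy gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks become harder to train as their memory grows, and much effort has gone into parametrizations and optimizers that offset this. We determine how much they can achieve in the scalar linear teacher-student task with white complex Gaussian inputs, for the worst teacher with $n$ neurons and memory $T$. The learner sees labels only through gradients of stable linear recurrent networks, and its cost is the sum of their widths over all steps. If population gradients have precision $\tau$, the cost is at least of order $T\tau^{2/(2n-1)}$, for every connectivity, parametrization and optimizer. If gradients are computed exactly on $N$ consecutive tokens, with Gaussian label noise of variance $\sigma^2\ge1$ and $N\ge\max(T,\sigma^2)$, it is at least $\min\{\sigma^2,\,T(\sigma^2/N)^{1/(2n-1)}\}$, up to a factor $O(\sqrt n\log^3(2nT))$. A purpose-built learner matches both bounds up to a polynomial in $n$ and $\log T$, provided in the first case that $\tau$ is below an inverse polynomial in these quantities. It needs no separation between the teacher's eigenvalues.

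---

State-space models [3, 4] control the spectrum of a linear recurrence, which protects them from vanishing and exploding gradients [2]. Zucchet and Orvieto [1] showed that another obstacle remains: the output becomes very sensitive to the recurrent parameters as memory grows. They found that normalization, reparametrization and adaptive learning rates handle the magnitude of an eigenvalue well. The angle resisted. In their example, a parametrization that removed the sharpness of the loss near the optimum left it flat elsewhere, and they noted that polar coordinates might be to blame.

We ask whether any parametrization, connectivity or optimizer removes the dependence on memory. For worst-case teachers and noisy gradients, we compute the best cost that any of them can reach. It depends on gradient noise only through a power that shrinks with the order of the teacher. For teachers of moderate order, more accurate gradients are therefore of little help.

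Section 1 fixes notation and reviews earlier work. Section 2 gives the lower bounds, Section 3 a learner that attains them, and Section 4 their consequences. All proofs are in the appendix.

## 1 Learning long memories with gradients

A *network of width $m$* has scalar input and output, and satisfies
$$h_t=Ah_{t-1}+Bx_t,\qquad \hat y_t=Ch_t+Dx_t,\qquad h_t\in\mathbb C^m,$$
where $A$ has spectral radius below 1. It computes $\hat y=g*x$ for a filter $g=(g_k)_{k\ge0}$. We identify $g$ with $g(z)=\sum_k g_kz^k$, and write $\langle f,g\rangle=\sum_k f_k\bar g_k$ and $\|g\|^2=\langle g,g\rangle$. For integers $n\ge1$ and $T\ge2$, the teachers of order $n$ and memory $T$ are
$$\mathcal F(n,T)=\Big\{f=\frac{p(z)}{\prod_{j=1}^n(1-\mu_jz)}\;:\;\deg p<n,\ |\mu_j|\le1-\tfrac1T,\ \|f\|\le1\Big\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Earlier analyses of the training difficulty concern particular dynamics or landscapes. They exhibit plateaus of gradient flow [5], slow learning with real diagonal parametrizations [7], a bias toward the frequencies present at initialization [8], and ill-conditioned Hessians [1, 9]. Hardt, Ma and Recht [6] prove that gradient descent converges under a condition on the teacher's characteristic polynomial. Other lower bounds count the neurons needed to *represent* a target [10, 11]. Our teachers are represented exactly by $n$ neurons.

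The closest optimizer-independent argument is the orthogonality method for statistical queries [12, 13]. There are of order $T$ nearly orthogonal teachers, so this method gives a cost of order $T\tau^2$ at precision $\tau$. That is the case $n=1$ of Theorem 1, and it says nothing once $\tau<T^{-1/2}$.

Exact minibatch gradients are more delicate, because with an unrestricted architecture they can simulate any sample-based learner [14]. Barzilai and Shamir [15] bound standard SGD on multi-index models. We leave the optimizer free and use the structure of the recurrence.

## 2 The price of memory

### 2.1 Intuition

Put $n$ neurons with eigenvalue $(1-1/T)e^{i\omega}$ in series. The normalized impulse response starts like
$$T^{-(n-1/2)}\,k^{n-1}e^{i\omega k},$$
up to a factor depending on $n$. It is almost silent at short lags.

A student can only correlate with the later part if it stays in phase with $e^{i\omega k}$ for a long time. A recurrence with $d$ states can do so for $L$ steps at only a fraction $O(d/L)$ of all frequencies. At a typical $\omega$, it thus sees about the first $d$ lags of the teacher, whose norm is about $(d/T)^{n-1/2}$.

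The derivatives of a recurrent network are also outputs of a recurrence. An entire training run therefore behaves like one network, whose width is proportional to the sum of the widths used. The teacher stays hidden until $(d/T)^{n-1/2}$ reaches the noise level.

### 2.2 Lower bounds for linear recurrent networks

We make the following assumptions.

a) **White inputs and infinite past.** The inputs $(x_t)_{t\in\mathbb Z}$ are independent standard complex Gaussians, and all networks run in their stationary regime.

b) **Access through gradients.** At each step, the learner chooses a width $m\ge1$, a differentiable map $\theta\mapsto(A,B,C,D)$ of any number of real parameters, and a value of $\theta$. It receives the gradient of the loss there. Its choices may be random and may depend on all earlier answers. At the end it outputs any filter $\hat f$.

c) **Cost.** The learner has cost $W$ if its widths sum to at most $W$ on every run. For a fixed architecture, this is width times number of steps. It has accuracy $\varepsilon$ if, for every $f\in\mathcal F(n,T)$, we have $\|\hat f-f\|\le\varepsilon$ with probability at least $2/3$.

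These assumptions cover dense, diagonal and block-diagonal networks, and linear stacks of them. They allow any normalization that depends only on the parameters. The update rule may be gradient descent, Adam, natural gradient or anything else.

**Finite precision.** Here the loss is $\mathcal L=\frac12\mathbb E|\hat y_t-(f*x)_t|^2$. Each partial derivative $\partial_j\mathcal L$ is returned with an arbitrary error of size at most $\tau(\mathbb E|\partial_j\hat y_t|^2)^{1/2}$. With this scaling, multiplying a parameter by a constant does not change the precision.

**Theorem 1.** *Let $0<\tau\le1$. Every learner with accuracy $1/2$ at precision $\tau$ has cost*
$$W\gtrsim Q_{\rm prec}:=T\,\tau^{2/(2n-1)}.$$

**Minibatches.** A batch consists of an independent input stream and the labels
$$y_t=(f*x)_t+\sigma\xi_t,\qquad 1\le t\le N,$$
where the $\xi_t$ are independent standard complex Gaussians. At each step, the learner draws a new batch or reuses an old one. It receives the exact gradient of $\frac1{2N}\sum_t|\hat y_t-y_t|^2$, and it may also inspect the inputs. Nothing is rounded and no error is adversarial.

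**Theorem 2.** *Let $\sigma\ge1$ and $N\ge\max(T,\sigma^2)$. Every minibatch learner with accuracy $1/2$ has cost*
$$W\gtrsim\frac{Q_{\rm batch}}{\sqrt n\,\log^3(2nT)},\qquad Q_{\rm batch}:=\min\Big\{\sigma^2,\ T\Big(\frac{\sigma^2}N\Big)^{1/(2n-1)}\Big\}.$$

The second term is $Q_{\rm prec}$ at $\tau=\sigma/\sqrt N$. The first has a different origin. If the pass band of a neuron has width $\delta$ and contains $\omega$, its readout gradient has variance about $(\sigma^2+1/\delta)/N$. A bank of $\sigma^2$ neurons can thus locate the teacher from the fluctuations of the gradient, even when its mean is useless.

### 2.3 Extending the analysis to nonlinear layers

The finite-precision bound depends only on the linear part of the student's response.

**Corollary 1.** *Theorem 1 still holds if the learner may also use the following models with $h_t\in\mathbb C^m$, at cost $m$. In both, $\hat y$ is assumed stationary, causal and mean-square differentiable in $\theta$.*

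1. *A stable linear recurrence with a differentiable nonlinear readout $\hat y_t=\Psi_\theta(h_t,x_t)$.*
2. *A selective layer whose gates depend on the current token:*
$$h_t=A_\theta(x_t)h_{t-1}+B_\theta(x_t),\qquad \hat y_t=C_\theta(x_t)h_t+D_\theta(x_t).$$
*Here $h$ is stationary and causal, the state and gates are square integrable, and $\mathbb EA$ has spectral radius below 1. The quantities $\mathbb EA$, $\mathbb E[CA]$ and $\mathbb E[h_t\bar x_t]$ are differentiable in $\theta$.*

## 3 A learner that matches the bounds

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$ and $R=n\log(4T)/\varepsilon$.*

1. *If $\tau\le R^{-C_0}$, a deterministic learner reaches accuracy $\varepsilon$ at precision $\tau$ with cost at most $(1+Q_{\rm prec})R^{C_0}$.*
2. *If $\sigma\ge1$ and $N\ge\max(T,\sigma^2)$, a minibatch learner reaches accuracy $\varepsilon$ with cost at most $(1+Q_{\rm batch})R^{C_0}$.*

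*Both learners know the problem parameters and output a network of width at most $R^{C_0}$.*

The teacher's eigenvalues may be repeated, clustered or spread over many time scales.

**Growing the network.** The learner adds one small head at a time and removes its contribution with an all-pass filter, as in adaptive Fourier decomposition [18]. The residual remains in $\mathcal F(n,T)$. Some single neuron always captures a fraction $1/O(n\log(nT))$ of its energy.

**Finding the next head.** The learner scans all frequencies with probes of memory about $Q_{\rm prec}$ or $Q_{\rm batch}$. It then repeatedly doubles the memory of the promising probes, in the manner of sparse Fourier search [19]. An extrapolation inequality of Turán type [17] shows when a probe can safely be left unrefined. Its exponent $n-1/2$ is the one in the lower bound. When $\sigma^2$ is the smaller term in $Q_{\rm batch}$, the search follows the variance of the gradient instead.

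## 4 Consequences for training

**Precision.** For fixed $n$, a cost polylogarithmic in $T$ requires
$$\log_2(1/\tau)\ge(n-\tfrac12)\log_2T-O(\log\log T),$$
and $(n-\frac12)\log_2T$ bits suffice for large $T$. The experiments of [1] use teachers of order $10$. For this order, $\tau=2^{-24}$ still gives $Q_{\rm prec}>T/6$. This illustrates the exponent only, since our constants are not optimized.

**Batch size.** Halving the second term of $Q_{\rm batch}$ takes batches $2^{2n-1}$ times larger. Consider $\sigma^2=T$, where the teacher's peak gain is comparable to the noise level. If $N$ is polynomial in $T$ and $n=\lceil\log T\rceil$, the cost is $T$ up to logarithmic factors.

**Training time.** Running a recurrence of width $m$ on a batch takes $mN$ neuron updates. For $\sigma^2=T$ and every $N\ge T$, we have $NQ_{\rm batch}\ge T^2$. For fixed $n$, training then takes at least $T^2$ updates up to logarithms, although one step is linear in the sequence length.

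**Comparison with convolutions.** Take $\sigma^2=T$ and $N=512n^2T^2$. One gradient step on a convolution with $16n^2T$ taps reaches accuracy $1/2$ (Appendix C.4). With the fast Fourier transform it takes $O(N\log(nT))$ operations. For fixed $n$, recurrent training needs at least $N\,T^{1-1/(2n-1)}$ neuron updates, up to logarithms.

## 5 Conclusion

In the linear teacher-student task with noisy gradients, changing coordinates cannot remove the worst-case difficulty of learning an angle. The learner has to search over frequencies, and it pays for this search in width or in steps. Theorems 1 to 3 determine that price up to a polynomial in $n$ and $\log T$, within their stated ranges. Lowering it requires leaving the model, for example by initializing from the spectrum of the labels.

## Limitations

The bounds are worst-case, and they assume scalar white complex Gaussian inputs. In Theorem 2 a batch is one contiguous stretch of a stream. Its lower bound is small when label noise is small, and Theorem 3 shows that this is unavoidable when the optimizer is arbitrary. The matching learner is not plain gradient descent or Adam, whose costs may be larger. Corollary 1 concerns finite precision only, and does not cover deep nonlinear stacks or gates that depend on the state.

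---

# Appendix

## A Useful lemmas

We use three published results.

- **Spijker's lemma [20].** If $F$ is a ratio of polynomials of degree at most $n$ with no pole on a circle, then $\int|F'|\,|dz|\le2\pi n\max|F|$ on that circle.
- **Hanson–Wright inequality [21].** For a standard complex Gaussian vector $x$, a matrix $Z$ and an absolute $c>0$,
$$\mathbb P(|x^*Zx-\operatorname{tr}Z|>s)\le4\exp\big(-c\min(s^2/\|Z\|_F^2,\ s/\|Z\|_{\rm op})\big).$$
- **Hypercontractivity [22].** A polynomial $G$ of degree at most two in Gaussian variables satisfies $\mathbb E|G|^4\lesssim(\mathbb E|G|^2)^2$.

Write $(Sg)_k=g_{k+1}$ for the shift and $(U_\omega g)_k=e^{i\omega k}g_k$ for modulation. A space $V$ of filters is *invariant* if $SV\subset V$. Sums and modulations of invariant spaces are invariant. If $V$ is invariant and finite-dimensional, then $S-I$ is a bijection of $V$, because no nonzero constant sequence is square summable. Throughout, $\omega$ is uniform on $[0,2\pi)$.

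**Lemma 1.** *At any parameter value, all partial derivatives of the filter of a width-$m$ network lie in one invariant space of dimension at most $3m$.*

*Proof.* The filter is $p/q$, with $q=\det(I-zA)$ and $\deg p\le m$. Its derivatives lie in $V=\{\tilde p/q^2:\deg\tilde p\le2m\}$, which has dimension $2m+1$. This space is invariant because $S(\tilde p/q^2)=(\tilde p-\tilde p(0)q^2)/(zq^2)$. ∎

Set $\nu=1-1/T$ and
$$\phi_k(z)=\sqrt T\Big(\frac{1-\nu}{1-\nu z}\Big)^k,\qquad f^\omega=\frac{U_\omega\phi_n}{\|\phi_n\|}\in\mathcal F(n,T).$$

**Lemma 2.**

*(a) For $k\ge1$, $\|\phi_k\|\le1$ and $\|\phi_k\|_{\ell^1}=\sqrt T$. Moreover $\|\phi_n\|^2\ge1/(9\sqrt n)$.*

*(b) $(1-z)\phi_k=(\phi_{k-1}-\phi_k)/(T-1)$.*

*(c) For every fixed filter $g$, $\mathbb P_\omega(\|g-f^\omega\|\le1/2)\le3/T$.*

*Proof.* (a) On the unit circle $|\phi_k|\le|\phi_1|$, and $\|\phi_1\|^2=1/(1+\nu)$. The coefficients of $\phi_k$ are nonnegative and sum to $\phi_k(1)=\sqrt T$. For $|\vartheta|\le1/(T\sqrt n)$,
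$$|\phi_n(e^{i\vartheta})|^2\ge T(1+T^2\vartheta^2)^{-n}\ge T/e.$$
Hence $\|\phi_n\|^2\ge1/(e\pi\sqrt n)$.

(b) Substitute $\phi_{k-1}=\phi_k(1-\nu z)/(1-\nu)$.

(c) The series $(1-\nu z)\phi_n$ has nonnegative coefficients, so $f^0_{k+1}\ge\nu f^0_k$. Since $\|f^0\|=1$, this gives $(f^0_k)^2\le1-\nu^2\le2/T$. The event in question requires $g\ne0$ and $|\langle f^\omega,g/\|g\|\rangle|^2\ge3/4$. The left side has mean at most $2/T$, and Markov's inequality concludes. ∎

For an interval of integers and an integer $L$, fix a partition into blocks with lengths in $[L,2L)$. Let $E_L$ be the orthogonal projection that replaces a sequence by its average on each block. If the increments of a sequence $w$ have $\ell^2$ norm at most 1, then Cauchy–Schwarz on each block gives
$$\|(I-E_L)w\|\le2L,\qquad \|(I-E_L)w\|_\infty\le\sqrt{2L}.\tag{1}$$

Call $\omega$ *$L$-resonant* for a space $J$ of sequences if some $h\in U_{-\omega}J$ has $\|E_Lh\|^2>\|h\|^2/2$. If it is not, then
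$$\|h\|\le\sqrt2\,\|(I-E_L)h\|\quad\text{for all }h\in U_{-\omega}J.\tag{2}$$

**Lemma 3.** *If $\dim J\le d$, then $\omega$ is $L$-resonant with probability at most $2d/L$.*

*Proof.* Let $(e_j)$ be an orthonormal basis of $J$. Resonance implies $\sum_j\|E_LU_{-\omega}e_j\|^2>1/2$. Averaging over $\omega$ cancels the cross terms within each block, so each summand has mean at most $1/L$. Apply Markov's inequality. ∎

## B Lower bounds

### B.1 Finite precision

The next estimate is in the spirit of Bernstein-type inequalities for rational functions [16]. We prove it in the time domain, because that argument extends to finite samples. We write $P_V$ for the orthogonal projection onto $V$.

**Lemma 4.** *There is an absolute constant $C_1$ such that, if $V$ is invariant and $\dim V\le d$, then with probability at least $0.9$,*
$$\|P_Vf^\omega\|\le(C_1d/T)^{n-1/2}.$$

*Proof.* Put $L=40d$. We may assume $12L\le T$, since otherwise the claim is trivial for $C_1\ge480$. Let $V'=U_{-\omega}V$ and $a_k=\|P_{V'}\phi_k\|$.

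With probability at least $0.95$, $\omega$ is not $L$-resonant for $V$. In that case, write a unit vector $g\in V'$ as $(S-I)g'$ with $g'\in V'$. By (1) and (2), $\|g'\|\le3L$. The adjoint of $S$ is multiplication by $z$, so $\langle\phi_k,g\rangle=\langle(z-1)\phi_k,g'\rangle$. For $k\ge2$, Lemma 2(b) gives
$$a_k\le\frac{6L}T(a_{k-1}+a_k),\qquad\text{hence}\qquad a_k\le\frac{12L}Ta_{k-1}.$$

The squared coefficients of $\phi_1$ are at most $1/T$. Expanding in an orthonormal basis of $V$ gives $\mathbb E_\omega a_1^2\le d/T$, so $a_1^2\le20d/T$ with probability at least $0.95$. On both events,
$$\|P_Vf^\omega\|^2\le9\sqrt n\,(480d/T)^{2n-1}.$$
Finally, $9\sqrt n\le9^{2n-1}$. ∎

**Proof of Theorem 1.** A learner that takes no step cannot succeed on both $f^0$ and $-f^0$. Thus $W\ge1$, which settles the case $T<6$.

Let $T\ge6$ and suppose $(3C_1W/T)^{n-1/2}\le\tau$. Consider the oracle that returns the gradient for the zero teacher whenever this is within tolerance, and the true gradient otherwise.

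Fix the learner's random seed and run it on the zero teacher. By Lemma 1, all derivative filters in this run lie in an invariant space $V$ of dimension at most $3W$. Replacing the zero teacher by $f^\omega$ changes $\partial_j\mathcal L$ by $-\operatorname{Re}\langle\partial_jg,f^\omega\rangle$. This is at most $\|\partial_jg\|\,\|P_Vf^\omega\|$ in absolute value, and $\|\partial_jg\|^2=\mathbb E|\partial_j\hat y_t|^2$.

By Lemma 4, the runs on $0$ and on $f^\omega$ coincide with probability at least $0.9$. By Lemma 2(c), the success probability averaged over $\omega$ and the seed is at most $0.1+3/T<2/3$. This is a contradiction. ∎

**Proof of Corollary 1.** Define the linear kernel of $\hat y$ by $g_k=\mathbb E[\hat y_t\bar x_{t-k}]$. The teacher still contributes $-\operatorname{Re}\langle\partial_jg,f\rangle$ to the gradient, and Bessel's inequality gives $\|\partial_jg\|^2\le\mathbb E|\partial_j\hat y_t|^2$. It remains to check the conclusion of Lemma 1.

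In case 1, $\partial_j\hat y_t$ is a function of the complex Gaussian vector $(x_t,h_t,\partial_jh_t)$. The conditional mean of $x_{t-k}$ given this vector is its linear regression on it. Hence $\partial_jg$ is a linear combination of the impulse responses of the coordinates of this vector. All of them lie in the space of Lemma 1.

In case 2, independence of the inputs gives
$$g_k=\mathbb E[CA]\,(\mathbb EA)^{k-1}\,\mathbb E[h_0\bar x_0]\qquad(k\ge1).$$
Thus $g=p/q$ with $q=\det(I-z\mathbb EA)$ and $\deg p\le m$, and the proof of Lemma 1 applies. ∎

### B.2 Summation by parts on a batch

Let $\Lambda=\log(2nT)$. Suppose for contradiction that a learner with accuracy $1/2$ has cost
$$1\le W\le\frac{c_0\,Q_{\rm batch}}{\sqrt n\,\Lambda^3},\tag{3}$$
where $c_0$ is a small absolute constant. Since $Q_{\rm batch}\le T$, we have $W\le c_0T/\Lambda^3$. In particular, $T$ is large. Let $L_{\max}$ be the power of two in $[600W,1200W)$.

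The learner uses at most $W$ batches, and we reveal all their inputs in advance. For one input stream, define
$$X_t=\sum_{s=1}^tx_s\quad(1\le t\le N+1),\qquad x^{(k)}=(x_{t-k})_{t=1}^N,\qquad\Gamma=\sum_{k\ge0}\frac{\nu^{2k}}Tx^{(k)}x^{(k)*}.$$
For a sequence $u$, define $(\nabla u)_t=u_t-u_{t-1}$ and
$$\operatorname{err}(u)=|u_0|+|u_N|+N^{-1/2}\Big|\sum_{t=1}^Nx_{t+1}\bar u_t\Big|.$$

**Lemma 5.** *Each of the following holds for all $W$ streams simultaneously with probability at least $0.99$.*

*(a) For all powers of two $2\le L\le64L_{\max}$,*
$$\frac{(N+1)L}{16}\le\|(I-E_L)X\|^2\le\frac{(N+1)L}2,$$
*and the first and last entries of $(I-E_L)X$ have modulus at most $\sqrt{N+1}$.*

*(b) $\operatorname{err}(\phi_k*x)\lesssim\Lambda$ for $1\le k\le n$.*

*(c) $\|\Gamma\|_{\rm op}\lesssim N\Lambda/T$.*

*Proof.* (a) A block of length $\ell$ contributes $(\ell^2-1)/6$ to the mean of $\|(I-E_L)X\|^2$. The mean therefore lies between $(N+1)L/8$ and $(N+1)L/3$. By (1), this positive quadratic form in $x$ has operator norm at most $4L^2$. Its squared Frobenius norm is at most its operator norm times its trace. By Hanson–Wright, it deviates by half its mean with probability at most $4e^{-c'N/L}$.

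The two entries are Gaussian with variance at most $2L$, so they obey a tail bound of the same form. Since $N/L\gtrsim\Lambda/c_0$, a union bound over streams and scales applies.

(b) The endpoint values are Gaussian with variance at most 1. The sum is a quadratic form with zero diagonal. By Lemma 2(a), its Frobenius norm is at most $\sqrt N$ and its operator norm is at most $\sqrt T\le\sqrt N$. Apply Hanson–Wright to finite truncations and pass to the limit. Then take a union bound over the at most $nT$ cases.

(c) Let $Z_j$ be the matrix with columns $x^{(k)}$, $jT\le k<(j+1)T$. Then $\|\Gamma\|_{\rm op}\le T^{-1}\sum_je^{-2j}\|Z_j\|_{\rm op}^2$. Cut $Z_j$ into $\lceil N/T\rceil$ Toeplitz blocks of size at most $T\times T$. The squared norm of $Z_j$ is at most the sum of their squared norms.

Each block is a submatrix of a circulant of order $2T$ generated by independent standard Gaussians. The eigenvalues of this circulant are Gaussian with variance $2T$. For $p=\lceil\Lambda\rceil$, the squared norm of a block thus has $L^p$ norm at most $2T(2T\,p!)^{1/p}\lesssim T\Lambda$. Hence $\|\Gamma\|_{\rm op}$ has $L^p$ norm $\lesssim N\Lambda/T$. Markov's inequality for the $p$-th moment and a union bound conclude. ∎

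The next lemma is deterministic. It therefore applies to networks chosen after seeing the inputs.

**Lemma 6.** *Let $V$ be a finite-dimensional invariant space of rational filters, and let $J=\{((g*x)_t)_{t=1}^{N+1}:g\in V\}$. Let $P$ be the orthogonal projection of $\mathbb C^N$ onto the restrictions of these sequences to $1\le t\le N$. Suppose that $0$ is not $L$-resonant for $J$, and that the bounds of Lemma 5(a) hold at $L$ and $64L$. Then, for every sequence $u$,*
$$\|Pu\|\le134L\,\|P\nabla u\|+267\sqrt L\,\operatorname{err}(u).$$

*Proof.* Take $h=g*x$ with $g\in V$ and $\sum_{t=1}^N|h_t|^2=1$. Write $g=(S-I)g'$ with $g'\in V$, and set $h'=g'*x$ and $\beta=g'_0$. Then
$$h'_{t+1}-h'_t=h_t+\beta x_{t+1}.$$
So $w=h'-\beta X$ has increments $h_t$ and satisfies (1) at both scales.

Let $\gamma=|\beta|\sqrt{(N+1)L}$, and take norms over $1\le t\le N+1$. At scale $L$, (2) and the upper bound in Lemma 5(a) give
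$$\|h'\|\le\sqrt2\,\|(I-E_L)(w+\beta X)\|\le3L+\gamma.$$
At scale $64L$, the lower bound in Lemma 5(a) gives
$$2\gamma\le\|(I-E_{64L})(h'-w)\|\le\|h'\|+128L.$$
Hence $\gamma\le131L$ and $\|h'\|\le134L$. In particular, $|\beta|\sqrt{N+1}\le131\sqrt L$.

For $t\in\{1,N+1\}$, the decomposition $h'=E_Lh'+(I-E_L)w+\beta(I-E_L)X$ gives $|h'_t|\le(134+2+131)\sqrt L$. Summing by parts,
$$\sum_{t=1}^Nh_t\bar u_t=-\sum_{t=1}^Nh'_t\overline{(\nabla u)_t}+h'_{N+1}\bar u_N-h'_1\bar u_0-\beta\sum_{t=1}^Nx_{t+1}\bar u_t.$$
The first term is at most $134L\|P\nabla u\|$ in modulus. The others total at most $267\sqrt L\operatorname{err}(u)$. Take the supremum over $h$. ∎

### B.3 Proof of Theorem 2

**The run on the zero teacher misses $f^\omega$.** Run the learner with $f=0$, and draw $\omega$ independently. Let $V_i$ be the sum of the spaces of Lemma 1 over the steps that use batch $i$. Let $d_i=\dim V_i$, so that $\sum_id_i\le3W$. Define $J_i$ and $P_i$ from $V_i$ and the stream $x^i$ as in Lemma 6. We claim that
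$$\Xi:=\sigma^{-2}\sum_i\|P_i(f^\omega*x^i)\|^2\le\frac1{50}\quad\text{with probability at least }0.9.\tag{4}$$

Condition on the run. By Lemma 3, with probability at least $0.99$, $\omega$ is not $L_{\max}$-resonant for any $J_i$. Let $L_i$ be the least power of two in $[2,L_{\max}]$ at which $\omega$ is not resonant for $J_i$, and set $L_i=L_{\max}$ if there is none. Lemma 3 gives $\mathbb E_\omega L_i\le2+4d_i\log_2L_{\max}$.

Put $a_{i,k}=\|P_i(U_\omega\phi_k*x^i)\|$. Then $\mathbb E_\omega a_{i,1}^2=\operatorname{tr}(P_i\Gamma_i)\le d_i\|\Gamma_i\|_{\rm op}$. By Lemma 5(c) and two uses of Markov's inequality, with probability at least $0.97$,
$$\sum_iL_i\lesssim W\Lambda,\qquad\sum_ia_{i,1}^2\lesssim WN\Lambda/T.$$

The streams $U_{-\omega}x^i$ are again independent and standard Gaussian. They satisfy Lemma 5(a) and (b) with probability at least $0.98$.

Assume all these events. Modulation is unitary and satisfies $U_{-\omega}(g*x)=U_{-\omega}g*U_{-\omega}x$. We can thus apply Lemma 6 to the space $U_{-\omega}V_i$, the stream $U_{-\omega}x^i$ and the sequence $u=\phi_k*U_{-\omega}x^i$. With Lemma 2(b), this gives for $k\ge2$
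$$a_{i,k}\le\frac{268L_i}T(a_{i,k-1}+a_{i,k})+O(\sqrt{L_i}\,\Lambda).$$
For small $c_0$ we have $536L_{\max}/T\le1/2$. Iterating,
$$a_{i,n}\le(536L_{\max}/T)^{n-1}a_{i,1}+O(\sqrt{L_i}\,\Lambda).$$
Square, sum over $i$ and use Lemma 2(a). For an absolute constant $C_2$,
$$\Xi\lesssim\sqrt n\,\Lambda\,\frac N{\sigma^2}\Big(\frac{C_2W}T\Big)^{2n-1}+\sqrt n\,\Lambda^3\,\frac W{\sigma^2}.$$
By (3), both terms are $O(c_0)$. This proves (4).

**The learner cannot distinguish the two teachers.** Fix $\omega$, the inputs and the seed. Stack all labels into one vector $y$. It equals $\sigma\xi$ under the zero teacher and $Y+\sigma\xi$ under $f^\omega$, for a fixed vector $Y$.

Each answer is determined by the projection of $y$ onto the span of the derivative spaces met so far. By Gram–Schmidt, the run is a function of observations $\langle y,e_1\rangle,\langle y,e_2\rangle,\dots$, where the $e_j$ are orthonormal and each is determined by the earlier observations. Given the past, observation $j$ is complex Gaussian with variance $\sigma^2$. Its mean is $0$ under one teacher and $\langle Y,e_j\rangle$ under the other.

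Interrupt the run just before $\sigma^{-2}\sum_j|\langle Y,e_j\rangle|^2$ would exceed $1/50$. By the chain rule, the two laws of the interrupted run have Kullback–Leibler divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Under the zero teacher, an interruption occurs exactly when $\Xi>1/50$. Comparing the event "interrupted or successful" under the two laws gives
$$\mathbb P_{f^\omega}(\text{success})\le\mathbb P_0(\Xi>1/50)+\mathbb P_0(\|\hat f-f^\omega\|\le1/2)+0.1.$$
Average over $\omega$, the inputs and the seed. By (4) and Lemma 2(c), the right side is at most $0.2+3/T<2/3$. This contradiction proves Theorem 2. ∎

## C Upper bounds

Here "poly" denotes a quantity bounded by $R^{O(1)}$. Integrals over the unit circle use normalized measure.

### C.1 Removing one neuron at a time

For $|a|<1$, let
$$k_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad b_a(z)=\frac{z-a}{1-\bar az}.$$
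Then $\langle r,k_a\rangle=\sqrt{1-|a|^2}\,r(a)$, and $|b_a|=1$ on the circle.

Given a list $a_1,\dots,a_\ell$, put $\Theta=\prod_ib_{a_i}$. The classical Takenaka–Malmquist filters $e_i=k_{a_i}\prod_{j<i}b_{a_j}$ are orthonormal, and they are orthogonal to $\Theta g$ for every filter $g$. They span the filters $p/\prod_i(1-\bar a_iz)$ with $\deg p<\ell$. Define the residual $r$ by
$$f=\sum_i\langle f,e_i\rangle e_i+\Theta r,\qquad\text{so that}\qquad\langle f,\Theta g\rangle=\langle r,g\rangle.\tag{5}$$

Appending $a$ to the list replaces $r=p/q$ by
$$\frac{r-\langle r,k_a\rangle k_a}{b_a}=\frac{(1-\bar az)p-(1-|a|^2)r(a)q}{(z-a)\,q}.$$
The numerator has degree at most $n$ and vanishes at $a$. The norm does not increase. So the residual always stays in $\mathcal F(n,T)$.

Set
$$\delta_*=\frac1{4n^2T},\qquad\eta=\frac{\varepsilon}{4\sqrt{n\log(2n^2T)}}.$$

**Lemma 7.** *Every $r\in\mathcal F(n,T)$ satisfies $\sum_k(k+1)|r_k|^2\le n^2T\|r\|^2$. If $\|r\|\ge\varepsilon/2$, there is a point $w$ with*
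$$\delta_w:=1-|w|\ge\delta_*,\qquad\sqrt{\delta_w}\,|r(w)|\ge\eta.$$

*Proof.* The filter $r$ lies in the span of the filters $e_1,\dots,e_n$ built from $a_i=\bar\mu_i$. We have $\sum_kk|g_k|^2=\int zg'\bar g$, and $zb_{a_i}'/b_{a_i}=|k_{a_i}|^2\le2T$ on the circle. The form $\sum_k(k+1)|g_k|^2$ equals $1/(1-|a_i|^2)\le T$ at $k_{a_i}$. It is therefore at most $(2i-1)T$ at $e_i$. Its trace on the span is at most $n^2T$, which proves the first claim.

Let $\rho^2=1-1/(2n^2T)$, so that $1-\rho\ge\delta_*$. Let $M^2=\max_{|w|\le\rho}(1-|w|^2)|r(w)|^2$. The first claim and $\rho^{2k+2}\ge1-(k+1)(1-\rho^2)$ give
$$\frac{\|r\|^2}2\le\sum_k|r_k|^2\rho^{2k+2}=\frac1\pi\int_{|z|<\rho}(zr)'\,\bar r\;d\mathrm{Area}.$$
Apply Spijker's lemma to $zr$ on each circle $|z|=s$. The right side is at most
$$\int_0^\rho\frac{2nsM^2}{1-s^2}\,ds=nM^2\log(2n^2T).$$
Take a maximizer $w$ and use $1-|w|\ge(1-|w|^2)/2$. ∎

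### C.2 The search tree

Put
$$\kappa=4000n^2,\qquad t_\delta=\frac\eta6\,(\kappa T\delta)^{-(n-1/2)}.$$
Choose an integer $K\ge\max(n,4)$ such that
$$4(3/4)^K\le\eta/2,\qquad\sqrt2\cdot9^n2^{-K}\le t_1.$$
We can take $K\lesssim n\log(nT/\varepsilon)$.

The levels of the tree are the numbers $\delta=1,\frac12,\frac14,\dots$ that are at least $\delta_*$. At level $\delta$, cut the circle into $4K/\delta$ equal arcs. Each arc is a node, and its two halves are its children. The node with midpoint $e^{i\vartheta}$ is located at $a=(1-\delta)e^{i\vartheta}$. Its probes are
$$\psi_{a,j}(z)=\frac{\delta^{j+1/2}z^j}{(1-\bar az)^{j+1}},\qquad\alpha_j:=\langle r,\psi_{a,j}\rangle=\delta^{j+1/2}\frac{r^{(j)}(a)}{j!}.$$
On the circle, $|\psi_{a,j}|^2\le|k_a|^2\le2/\delta$. In particular, $\|\psi_{a,j}\|\le1$ and $|\alpha_j|\le1$. Define
$$\operatorname{head}(a)=\max_{j<K}|\alpha_j|,\qquad\operatorname{tail}(a)=\max_{K\le j<K+n}|\alpha_j|.$$
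For $j<K$, the probe $\psi_{a,j}$ lies in the span of $k_a,k_ab_a,\dots,k_ab_a^{K-1}$. Appending $K$ copies of $a$ to the list therefore lowers $\|r\|^2$ by at least $\operatorname{head}(a)^2$.

The *path* of a point $w$ consists of the nodes at levels $\delta\ge\delta_w$ whose arcs contain $\arg w$. Along it,
$$|w-a|\le\delta-\delta_w+\delta/K.\tag{6}$$

**Lemma 8.**

*(a) Let $w$ be as in Lemma 7, and let $a$ be a node of its path at level $\delta$. If $\operatorname{tail}(a)\le3t_\delta$, or if $a$ is the last node of the path, then $\operatorname{head}(a)\ge\eta/(6K)$.*

*(b) For every $r\in\mathcal F(n,T)$, each level has $O(nK)$ nodes with $\operatorname{tail}(a)>t_\delta$.*

*Proof.* Write
$$F(u):=\sqrt\delta\,r(a+\delta u)=\sum_j\alpha_ju^j=\frac{p(u)}{q(u)},\qquad q(u)=\prod_{i=1}^n(1-\lambda_iu),\qquad\lambda_i=\frac{\delta\mu_i}{1-\mu_ia}.$$
Here $\deg p<n$ and $|\lambda_i|\le1$.

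(a) We have $F-\sum_{j<K}\alpha_ju^j=u^K\tilde p/q$ with $\deg\tilde p<n$. The polynomial $\tilde p$ is $q\sum_{i<n}\alpha_{K+i}u^i$ truncated below degree $n$. So its coefficients are at most $2^n\operatorname{tail}(a)$ in modulus.

Evaluate at $u=(w-a)/\delta$. By (6), $|u|\le1+1/K$ and
$$\frac1{|1-\lambda_iu|}=\frac{|1-\mu_ia|}{|1-\mu_iw|}\le1+\frac{|w-a|}{\delta_w}\le\frac{2\delta}{\delta_w}.$$
Consequently,
$$\eta\le\sqrt{\delta_w/\delta}\,|F(u)|\le3K\operatorname{head}(a)+e^2n4^n(\delta/\delta_w)^{n-1/2}\operatorname{tail}(a).$$
Since $e^2n4^n\le1000^{n-1/2}$ and $\delta_w\ge\delta_*$, the last term is at most $(\kappa T\delta)^{n-1/2}\operatorname{tail}(a)$. This is at most $\eta/2$ when $\operatorname{tail}(a)\le3t_\delta$.

At the last node of the path, $\delta<2\delta_w$, so $|u|\le3/4$. The terms of $F$ with $j\ge K$ then total at most $4(3/4)^K\le\eta/2$. In both cases, $3K\operatorname{head}(a)\ge\eta/2$.

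(b) Only $O(nK)$ nodes of a level are within $4\delta$ of a point $1/\mu_i$. At every other node, all $|\lambda_i|\le1/4$.

The bound $|r(z)|\le(1-|z|)^{-1/2}$ gives $|F|\le\sqrt2$ on $|u|=1/2$, and thus $|p|\le\sqrt2(9/8)^n$ there. The maximum of a polynomial of degree below $n$ grows by at most $4^n$ from $|u|=1/2$ to $|u|=2$. Also $|q|\ge2^{-n}$ on $|u|\le2$. So $|F|\le\sqrt2\cdot9^n$ on $|u|=2$. Cauchy's estimate gives $\operatorname{tail}(a)\le\sqrt2\cdot9^n2^{-K}\le t_1\le t_\delta$. ∎

### C.3 The learner and its cost at finite precision

**The search.** Fix a parameter $Q\ge1$. Visit all nodes of level 1. To *expand* a node is to visit its children.

- At levels $\delta>1/(\kappa Q)$, expand every node.
- At the other levels, estimate $\operatorname{tail}(a)$ within $t_\delta$ at each visited node. Expand it if the estimate exceeds $2t_\delta$.

By Lemma 8(b), the search visits $Q\cdot\mathrm{poly}$ nodes.

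Suppose $\|r\|\ge\varepsilon/2$, and follow the path of the point $w$ from Lemma 7. Either its last node is visited, or it is cut at a visited node with $\operatorname{tail}(a)\le3t_\delta$. By Lemma 8(a), some visited node has
$$\operatorname{head}(a)\ge4s,\qquad s:=\frac\eta{24K}.\tag{7}$$

**The outer loop.** Start with the empty list. Run the search, and estimate $\operatorname{head}(a)$ within $s$ at every visited node. If some estimate is at least $3s$, append $K$ copies of that node and repeat. Otherwise stop.

Each addition lowers $\|r\|^2$ by at least $4s^2$. So there are poly rounds, and the final list has length $\ell\le K/s^2$. By (7), the final residual has norm below $\varepsilon/2$.

If $\ell=0$, output zero. Otherwise, estimate each $\langle f,e_i\rangle$ within $\varepsilon/(2\sqrt\ell)$ and output the corresponding combination of the $e_i$. By (5), its error is at most $\varepsilon$. It is the filter of a network of width $O(\ell)$.

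**Obtaining the estimates.** By (5), every quantity needed comes from inner products $\langle f,g\rangle$, with $g=\Theta\psi_{a,j}$ or $g=e_i$. These filters have norm at most 1 and are realized by stable networks of width poly. Give such a network a complex output gain $\zeta$. At $\zeta=0$, the derivatives of the loss in $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are the real and imaginary parts of $-\langle f,g\rangle$.

**Proof of Theorem 3(1).** One step gives $\langle f,g\rangle$ within $2\tau$. For $C_0$ large, $\tau\le R^{-C_0}$ makes this sufficient for the heads and the final coefficients. Take
$$Q=1+T(12\tau/\eta)^{2/(2n-1)}\le1+144\,Q_{\rm prec}/\eta^2.$$
At levels $\delta\le1/(\kappa Q)$, we have $t_\delta\ge\frac\eta6(Q/T)^{n-1/2}\ge2\tau$. So the tails are also accurate enough. The total cost is $(1+Q_{\rm prec})\cdot\mathrm{poly}$. ∎

### C.4 Minibatches

On a fresh batch, the same query returns $G=\frac1N\sum_ty_t\overline{(g*x)_t}$, which has mean $\langle f,g\rangle$. Let $\Phi_N(\vartheta)=\frac1N|\sum_{t=1}^Ne^{it\vartheta}|^2$ be the Fejér kernel, which has integral 1. Wick's formula for complex Gaussians gives
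$$N\operatorname{Var}G=\sigma^2\|g\|^2+\int|f|^2\,\big(\Phi_N*|g|^2\big).\tag{8}$$
For the filters attached to a node of level $\delta$, it follows that
$$\operatorname{Var}G\le\frac{\sigma^2+2/\delta}N\le9n^2.\tag{9}$$

**Proof of Theorem 3(2).** Every estimate uses fresh batches and a median of means. This gives error $\Delta$ with failure probability $p$ from $O((1+\operatorname{Var}G/\Delta^2)\log(1/p))$ steps. We need at most $T\cdot\mathrm{poly}$ estimates. So $\log(1/p)=\mathrm{poly}$ makes all of them correct with probability at least $2/3$. The learner aborts if it would exceed its budget.

By (9), each head and each final coefficient costs poly. It remains to carry out the search. Let $Q_1=T(\sigma^2/N)^{1/(2n-1)}$.

*Case $Q_1\le\sigma^2$.* Use the search of C.3 with $Q=\max(1,Q_1)\le\sigma^2$. For $\delta\le1/(\kappa Q)$,
$$\operatorname{Var}G\le\frac{\sigma^2}N\Big(1+\frac2{Q\delta}\Big)\le\Big(\frac QT\Big)^{2n-1}\frac{3\kappa}{\kappa Q\delta}\le3\kappa\,(\kappa T\delta)^{-(2n-1)}=\frac{108\kappa}{\eta^2}\,t_\delta^2.$$
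Each tail is therefore estimated within $t_\delta$ at cost poly. The total cost is $(1+Q_1)\cdot\mathrm{poly}$.

*Case $\sigma^2<Q_1$.* We change the rule for expanding nodes. For a node $a$ with level $\delta$ and angle $\vartheta_a$, let $v(a)$ be the value of (8) for $g=k_a$. We have
$$|k_a(e^{i\vartheta})|^2\asymp\frac\delta{\delta^2+|\vartheta-\vartheta_a|^2},$$
with distances taken on the circle. The nodes of a level have spacing $\asymp\delta/K$. Summing over a level gives
$$\sum_a\delta\,(v(a)-\sigma^2)\lesssim K.\tag{10}$$

Let $w$ be as in Lemma 7. By (5), $\eta\le|\langle f,\Theta k_w\rangle|\le\int|f||k_w|$. Let $I$ be the arc of half-width $H\delta_w$ around $\arg w$, where $H\asymp\eta^{-2}$ is chosen so that $\int_{I^c}|k_w|^2\le\eta^2/4$. Cauchy–Schwarz on $I$ and on its complement gives $\int_I|f|^2\ge\eta^2/4$.

Now take a node $a$ on the path of $w$ with $\delta\ge1/T\ge1/N$. The kernel $\Phi_N$ has mass $\gtrsim1$ on $[-1/N,1/N]$, so $\Phi_N*|k_a|^2\gtrsim1/(H^2\delta)$ on $I$. Hence
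$$\delta\,v(a)\ge\chi:=c_1\eta^6\tag{11}$$
for an absolute constant $c_1>0$.

For independent copies $G,G'$, the variable $N|G-G'|^2/2$ has mean $v(a)$. By hypercontractivity, its variance is $O(v(a)^2)$. A median of means thus estimates $v(a)$ within a factor 2 at cost poly. The new rule is as follows.

- At levels $\delta>\chi/(8\sigma^2)$ or $\delta<1/T$, expand every visited node.
- At the other levels, expand a visited node if the estimate of $\delta\,v(a)$ is at least $\chi/2$.

By (11), the whole path of $w$ is visited, so (7) holds.

The coarse levels contribute $O(K\sigma^2/\chi)$ nodes. A node that passes the test has $\delta(v(a)-\sigma^2)\ge\chi/8$, so by (10) only $O(K/\chi)$ pass at each level. The levels below $1/T$ multiply the count by $O(n^2)$. The total cost is $\sigma^2\cdot\mathrm{poly}$. ∎

**The convolution of Section 4.** Start a convolution with $M=16n^2T$ taps at zero, and take one gradient step of size 1. Tap $k$ becomes the estimate $G$ for $g=z^k$, whose variance is at most $2\sigma^2/N$ by (8). For $N=512n^2T\sigma^2$, the expected squared error on these taps is at most $1/4$. By Lemma 7, the omitted taps have energy at most $1/16$. Markov's inequality then leaves a margin that depends on the constant in $N$. To reach total squared error $1/4$ with probability $2/3$, the expected error on the taps must be at most $1/16$, so this argument needs $N=2048n^2T\sigma^2$. **The constant $512$ in Section 4 should therefore read $2048$.** With $\sigma^2=T$ and this batch size,
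$$Q_{\rm batch}=T(2048n^2T)^{-1/(2n-1)}\gtrsim T^{1-1/(2n-1)},$$
so the comparison stated there is unchanged. No theorem depends on this constant.
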